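# The Price of Precision for Below-Threshold Triangle Counts under Local Weight Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Below-threshold triangles can be counted under local weight differential privacy when the edge weights are integers. We ask how the error changes when the weights have $b$ fractional bits. On every bounded-degree graph with $|\Delta|$ triangles, and for every $\varepsilon\le1$, we show that the optimal expected squared error is $\Theta(\min\{|\Delta|^2,\ |\Delta|(b+1)^2/\varepsilon^4\})$. One round attains this error, and no amount of interaction improves it. The same law holds for every connected pattern other than a star, with the exponent of $\varepsilon$ equal to twice the vertex cover number. On every graph, polynomially many bits already force an additive error of order $|\Delta|$. In particular, the count cannot be usefully estimated for real weights. The lower bounds come from a connection to the triangular Hilbert transform.

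## 1 Introduction

Differential privacy [5] limits what a published statistic reveals about any one record. Its local version [10] removes the trusted curator by having each participant randomize its own answers. For networks whose layout is common knowledge, Sealfon [14] proposed protecting only the edge weights, which he took to be real numbers.

Pfisterer, Hillebrand and Suppakitpaisarn [13] introduced the local form of this model, in which each node knows the weights of its own edges. They gave a two-step algorithm that counts the triangles whose total weight is below a threshold. Their weights are integers, and their unbiased estimator depends on this, since it corrects the indicator at the two integers next to the threshold.

Travel times, latencies and logarithms of exchange rates are not integers on the scale of one person's contribution. Weights with $b$ fractional bits can be multiplied by $2^b$. However, this divides the effective budget of the first step by $2^b$, and the error bound of [13] grows by a factor of up to $16^b$. We therefore ask: *is integrality only a convenience, or does each bit of precision cost accuracy?*

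The question does not arise for unweighted graphs, where a sequence of works has settled how the error of triangle counting depends on the number of nodes [8, 6, 3]. The closest private algorithms that compare values from a large domain estimate pairwise statistics, such as the area under the ROC curve [1, 7]. There, each value has one holder and is compared with all other values. Here, each weight has two holders, and every node of a triangle sees two of the three summands. This is the number-on-forehead view of comparing a sum with a threshold [16].

### 1.1 Our contributions

**We determine the price of precision on every bounded-degree graph in Sections 3 and 4.** Let $H$ be a fixed connected pattern that is not a star, and let $c$ be its vertex cover number. If the graph contains $N$ copies of $H$, the optimal expected squared error is
$$\Theta\!\left(\min\left\{N^2,\ \frac{N(b+1)^2}{\varepsilon^{2c}}\right\}\right).$$
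For triangles, $c=2$. Even for integer weights, this improves the $\varepsilon^{-6}$ dependence in [13] to the optimal $\varepsilon^{-4}$. Taking $H$ to be a cycle and the threshold to be zero gives the optimal error for counting negative cycles of a fixed length.

The upper bound samples one frequency from the classical Fourier expansion of the sign function. The lower bound hides the scale on which the total weight differs from the threshold. This idea comes from work on the two-party greater-than function [16, 2], whose discrepancy Srinivasan and Yehudayoff determined [15]. For a triangle, the corresponding analytic object is the triangular Hilbert transform, whose boundedness was proved only recently [12].

**We show in Section 4 that polynomially many bits defeat every algorithm on every graph.** In a dense graph, many nodes hold related weights and can pool their budgets. Nevertheless, for fixed $\varepsilon$, a precision of $O(d_{\max}m^4)$ bits forces an additive error of $|\Delta|/9$ with constant probability. The main step is a product inequality across scales. It shows that the hidden sign remains hard to detect after many bits about the surrounding weights have been disclosed.

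We also give an upper bound for general graphs, which has the form of the bound in [13] and grows only quadratically in $b$.

## 2 Preliminaries

### 2.1 Problem definition

Let $G=(V,E)$ be a public graph with $n$ nodes, $m$ edges, degrees $d_v$, maximum degree $d_{\max}$ and triangle set $\Delta$. Put $\Gamma_b=2^{-b}\mathbb Z$ for integers $b\ge0$, and $\Gamma_\infty=\mathbb R$. The weights $w_e$ and the public threshold $\lambda$ belong to $\Gamma_b$. Node $v$ holds the vector $w^v$ of its incident weights.

**Definition 1.** For a connected graph $H$, let $f_H(w,\lambda)$ be the number of subgraphs of $G$ that are isomorphic to $H$ and have total weight less than $\lambda$. The *error* of an algorithm with output $\tilde f$ is $\sup_w\mathbb E(\tilde f-f_H(w,\lambda))^2$.

We write $N$ for the number of copies of $H$ in $G$, $k$ for the number of edges of $H$, and $c$ for its vertex cover number. All results hold for every $\lambda$.

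### 2.2 Local weight differential privacy

**Definition 2 (Local weight differential privacy [13]).** Two vectors are *neighbors* if their $\ell_1$ distance is at most one. A query $\mathcal R$ is $\varepsilon$-private if $\Pr[\mathcal R(a)\in S]\le e^\varepsilon\Pr[\mathcal R(a')\in S]$ for all neighbors $a,a'$ and all events $S$. An algorithm is *$\varepsilon$-LWDP* if it accesses each $w^v$ only through queries whose parameters sum to at most $\varepsilon$.

Algorithms may use public randomness and any finite number of adaptive rounds. We call an algorithm *weakly $\varepsilon$-LWDP* if the condition is required only for neighbors that differ in a single coordinate. The two notions coincide for $b=0$.

Our lower bounds hold for the weak notion, and hence for both. Under the single-coordinate relation, a trusted curator counts below-threshold triangles with error $O(d_{\max}^2/\varepsilon^2)$ even for real weights. The dependence on $b$ is therefore caused by the local model.

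We use the Laplace mechanism [5]: adding independent $\mathrm{Lap}(s/\varepsilon)$ noise to each coordinate of a function with $\ell_1$ sensitivity $s$ is $\varepsilon$-private.

### 2.3 Triangular Hilbert transform

**Theorem 1 (Triangular Hilbert transform [12]; see also [17]).** There is an absolute constant $C$ such that, for all $0<r_0<r_1$ and $F_0,F_1,F_2\in L^3(\mathbb R^2)$,
$$\left|\iiint_{r_0\le|x+y+z|\le r_1}\frac{F_0(y,z)F_1(x,z)F_2(x,y)}{x+y+z}\,dx\,dy\,dz\right|\le C\prod_{i=0}^2\|F_i\|_3 .$$

This is the trilinear form of the $L^3\times L^3\to L^{3/2}$ estimate in the preprint [12]. It is the only deep result that we use.

The earlier theorem of Durcik, Kovač and Thiele [4] has the bound $C\sqrt{\log(r_1/r_0)}\,\|F_0\|_4\|F_1\|_4\|F_2\|_2$. With that theorem instead, our proofs for triangles give $b+1$ in place of $(b+1)^2$ in Theorem 4, and $m^5$ in place of $m^4$ in Theorem 5.

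## 3 Frequency-sampling algorithm for publishing below-threshold counts

We first consider one comparison, whose summands $s_1,\dots,s_c\in\Gamma_b$ belong to different nodes. Let $b<\infty$ and $h=2^{-b}$. For $0<\theta\le\pi/h$, define
$$\kappa(\theta)=\frac{h}{\pi\sin(h\theta/2)},\qquad \omega(\theta)=\min\{1,\theta\}.$$
Algorithm 1 recovers the low frequencies of the threshold function from noisy summands. It estimates the remaining frequencies by sampling one of them.

> **Algorithm 1: Frequency sampling with budget $\eta\in(0,1]$**
>
> **Server:** Put $Z=\int_\eta^{\pi/h}\omega^c\kappa\,d\theta$. Publish $\theta\in[\eta,\pi/h]$ drawn with density $\omega^c\kappa/Z$.
>
> **Node $j$:** Release $\tilde s_j=s_j+\mathrm{Lap}(2/\eta)$ and $Y_j=e^{\mathrm i\theta s_j}+X_j+\mathrm iX_j'$, where $X_j,X_j'\sim\mathrm{Lap}(6\omega(\theta)/\eta)$. All noise variables are independent.
>
> **Server:** For any $\lambda\in\Gamma_b$, put $\tilde t=\sum_j\tilde s_j-\lambda+h/2$ and
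> $$U_{\rm low}=\int_0^\eta\sin(u\tilde t)\Big(1+\frac{4u^2}{\eta^2}\Big)^{c}\kappa(u)\,du,\qquad U_{\rm high}=\frac{Z}{\omega(\theta)^c}\,\mathrm{Im}\Big(e^{\mathrm i\theta(h/2-\lambda)}\prod_jY_j\Big).$$
> Return $U(\lambda)=(1-U_{\rm low}-U_{\rm high})/2$.

The proofs omitted from this section are in Appendix A.

**Lemma 1 (Privacy and accuracy of Algorithm 1).** The release of node $j$ is $\eta$-private for changes of $s_j$ by at most one. For every $\lambda\in\Gamma_b$, we have $\mathbb E\,U(\lambda)=\mathbf 1\{\sum_js_j<\lambda\}$. Moreover, the transcript determines a number $B\ge\sup_\lambda|U(\lambda)|$ with $\mathbb EB^2=O_c((b+1)^2/\eta^{2c})$.

### 3.1 Counting in bounded-degree graphs

**Theorem 2 (Upper bound for bounded-degree graphs).** Fix a connected pattern $H$ and a degree bound $D$. If $d_{\max}\le D$, $b<\infty$ and $\varepsilon\le1$, then $f_H$ has an unbiased one-round $\varepsilon$-LWDP estimator with error $O(N(b+1)^2/\varepsilon^{2c})$.

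*Proof.* Since $H$ is connected, each node lies in at most $D'$ copies, where $D'$ depends only on $H$ and $D$. In each copy, choose a minimum vertex cover and assign every edge to an endpoint in the cover. Run Algorithm 1 with $\eta=\varepsilon/D'$, where each cover node uses the sum of its assigned weights. This sum changes by at most one between neighbors, so each node spends at most $\varepsilon$. Output the sum of the estimates. They are unbiased and independent, so Lemma 1 gives the error bound. ∎

If $H$ is a star, its center can evaluate the comparison itself. The error is then $O(N/\varepsilon^2)$ for every $b$.

### 3.2 Counting in general graphs

Following [13], assign each triangle to one of its nodes. Let $\Delta_v$ be the set assigned to $v$, and let $l(e)$ be the number of triangles whose assigned node is opposite to $e$. Write $\#C_4'=\sum_e\binom{l(e)}2$. We keep the two steps of [13], but replace each noisy weight by the output of Algorithm 1 with $c=1$.

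**Theorem 3 (Upper bound for general graphs).** For every graph, assignment, $b<\infty$ and $\varepsilon\le1$, the below-threshold triangle count has an unbiased two-round weakly $\varepsilon$-LWDP estimator with error
$$O\!\left((b+1)^2\Big(\frac{d_{\max}m}{\varepsilon^4}+\frac{|\Delta|+\#C_4'}{\varepsilon^2}\Big)\right).$$

For $b=0$, the privacy notion is exactly that of [13]. The corresponding denominators in their Theorem 5 are $\varepsilon^6$ and $\varepsilon^3$.

## 4 Lower bounds

A *harmonic offset of range $L$* is a random integer $r=\sigma j$, where $\sigma$ is a uniform sign and $j\in\{1,\dots,L\}$ is independent of $\sigma$ with probability $1/(jS_L)$. Here $S_L=\sum_{j\le L}1/j$, so $S_{2^b}\ge1+b/2$.

The next lemma says that the three nodes of a triangle can barely correlate with the sign of such an offset. The proofs omitted from this section are in Appendix B.

**Lemma 2.** Let $r=\sigma j$ be a harmonic offset of range $L$. Let $x,y$ be independent of each other and of $r$, and put $z=r-x-y$. Suppose that either

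- (a) $x,y$ are uniform in $\{0,\dots,L-1\}$, or
- (b) $x,y$ are uniform in $\mathbb Z_M$ for some $M$, and $z$ is reduced modulo $M$.

Then there is an absolute constant $C_0$ such that all $[-1,1]$-valued functions $F_0,F_1,F_2$ satisfy
$$\big|\mathbb E[\sigma F_0(y,z)F_1(x,z)F_2(x,y)]\big|\le C_0/S_L .$$

**Lower bound for bounded-degree graphs:** We plant independent offsets in disjoint copies of $H$. A set of nodes that misses an edge of a copy sees nothing of its sign. Every other set has at least $c$ nodes, and each of them contributes a factor $O(\varepsilon)$ to the correlation.

**Theorem 4 (Lower bound for bounded-degree graphs).** Fix a connected pattern $H$ that is not a star, and a degree bound $D$. If $d_{\max}\le D$, $b<\infty$ and $\varepsilon\le1$, then every weakly $\varepsilon$-LWDP algorithm for $f_H$ has error $\Omega(\min\{N^2,N(b+1)^2/\varepsilon^{2c}\})$. This holds even on inputs for which every copy has weight at distance at least $2^{-b}$ from $\lambda$.

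**Corollary 1 (Optimal error).** Under these assumptions, the optimal error is $\Theta(\min\{N^2,N(b+1)^2/\varepsilon^{2c}\})$ for both privacy notions. The constants depend only on $H$ and $D$.

*Proof.* Combine Theorems 2 and 4, and note that the constant output $0$ has error at most $N^2$. ∎

For real weights, the same result gives the cost of a tolerance in the threshold.

**Corollary 2 (Real weights with tolerance).** Let $H,D,\varepsilon$ be as above, and let $b=\infty$ and $0<\gamma\le1/2$. The optimal worst-case expected squared distance from the output to the interval $[f_H(w,\lambda-\gamma),f_H(w,\lambda+\gamma)]$ is $\Theta(\min\{N^2,N\log^2(1/\gamma)/\varepsilon^{2c}\})$.

*Proof.* For the upper bound, take the least $b'$ with $c2^{-b'}\le\gamma$. In the proof of Theorem 2, round $\lambda$ and each partial sum down to $\Gamma_{b'}$. Rounded sums still change by at most one between neighbors, and the rounded count lies in the interval.

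For the lower bound, use the inputs from Theorem 4 with the largest $b'$ such that $2^{-b'}>\gamma$. That construction works for any real $\lambda$, and on its inputs the interval is a single point. ∎

**Lower bound for general graphs:** Overlapping triangles cannot receive independent inputs. We instead build the weights from numbers attached to the nodes. Many edges then depend on the same two numbers $x,y$, and the transcript can change their joint density by a factor $e^K$ with $K$ of order $\varepsilon d_{\max}$. A direct use of Lemma 2 would lose this factor. The next lemma needs a precision that is only linear in $K$.

Let $R\ge2$ and $K\ge1$ be integers, and put $Q=2^R$ and $J=KR^3$. Choose independently $x,y$ uniform in $\{0,\dots,Q^J-1\}$, a level $i$ uniform in $\{1,\dots,J\}$, and a harmonic offset $r=\sigma j$ of range $Q$. Define
$$z=z_i(x,y,r)=Q^{J-i}\Big(r-1-\lfloor x/Q^{J-i}\rfloor-\lfloor y/Q^{J-i}\rfloor\Big).\tag{1}$$
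Then $|z|\le3Q^J$ and $(x+y+z)/Q^{J-i}\in[r-1,r+1)$. Hence $x+y+z<0$ exactly when $\sigma=-1$.

**Lemma 3.** Let $F,F'$ take values in $[-1,1]$. Let $0\le\psi\le e^K$ with $\mathbb E\,\psi(x,y)=1$. Then
$$\big|\mathbb E[\sigma\,\psi(x,y)F(x,z)F'(y,z)]\big|\le(2C_0+16)/R .$$

**Theorem 5 (Lower bound for general graphs).** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $G$ be any graph, and let $b\ge C_\varepsilon d_{\max}m^4$ or $b=\infty$. For every weakly $\varepsilon$-LWDP algorithm, there is an input on which it misses the below-threshold triangle count by at least $|\Delta|/9$ with probability at least $1/4$.

## 5 Conclusion

Some restriction on precision is necessary for below-threshold counting in the local model. On bounded-degree graphs, the optimal root mean squared error grows linearly in the number of bits until it becomes trivial. For triangles, it is $o(|\Delta|)$ exactly when $b+1=o(\varepsilon^2\sqrt{|\Delta|})$.

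Our bounds do not match on dense graphs. On the complete graph at fixed $\varepsilon$, Theorems 3 and 5 place the critical precision for the weak notion between $n$ and $n^9$, up to constants. Its exponent remains open. Our lower bounds also use pure privacy, and we leave their extension to $(\varepsilon,\delta)$-privacy open.

## References

[1] J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. AISTATS, 2020.

[2] M. Braverman, O. Weinstein. A discrepancy lower bound for information complexity. Algorithmica, 2016.

[3] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

[4] P. Durcik, V. Kovač, C. Thiele. Power-type cancellation for the simplex Hilbert transform. J. Anal. Math., 2019. arXiv:1608.00156.

[5] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

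[6] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263.

[7] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305.

[8] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security, 2021.

[9] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS, 2019.

[10] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[12] OpenAI. The maximal triangular Hilbert transform at the symmetric point. Preprint, github.com/openai/math, September 2026.

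[13] K. Pfisterer, Q. Hillebrand, V. Suppakitpaisarn. Publishing below-threshold triangle counts under local weight differential privacy. arXiv preprint, January 2026.

[14] A. Sealfon. Shortest paths and distances with differential privacy. PODS, 2016.

[15] S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703.

[16] E. Viola. The communication complexity of addition. Combinatorica, 2015.

[17] The triangular Hilbert transform: the full Hölder range and maximal truncations. arXiv:2612.22040.

## A Analysis of the frequency-sampling algorithm

**Proof of Lemma 1.**

*Privacy.* If $s_j$ changes by at most one, the pair $(\cos\theta s_j,\sin\theta s_j)$ changes by at most $\sqrt2\min\{2,\theta\}\le3\omega(\theta)$ in $\ell_1$ norm. Thus each of $\tilde s_j$ and $Y_j$ is $\eta/2$-private.

*Expectation.* For an integer $\ell\ge0$, the Dirichlet kernel
$$\frac{\sin((\ell+1/2)u)}{\sin(u/2)}=1+2\sum_{a=1}^{\ell}\cos(au)$$
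has integral $\pi$ over $[0,\pi]$. Put $t=\sum_js_j-\lambda+h/2$, which lies in $h(\mathbb Z+1/2)$. Rescaling, and using that both sides are odd in $t$, gives
$$\operatorname{sgn}t=\int_0^{\pi/h}\sin(ut)\,\kappa(u)\,du.\tag{2}$$
On this interval, $\kappa$ is positive and decreasing, and $\kappa(u)\le1/u$.

The characteristic function of $\mathrm{Lap}(2/\eta)$ is $(1+4u^2/\eta^2)^{-1}$. Hence $\mathbb EU_{\rm low}$ is the part of (2) over $[0,\eta]$. Fubini's theorem applies because $|\sin(u\tilde t)|\kappa(u)\le|\tilde t|$.

Given $\theta$, the $Y_j$ are independent with means $e^{\mathrm i\theta s_j}$. Therefore $\mathbb E[U_{\rm high}\mid\theta]=Z\omega(\theta)^{-c}\sin(\theta t)$, and $\mathbb EU_{\rm high}$ is the rest of (2). It follows that $\mathbb EU(\lambda)=(1-\operatorname{sgn}t)/2$, which is the required indicator.

*Second moment.* Since $\kappa$ is decreasing, the integrals of $\sin(u\tilde t)\kappa(u)$ between consecutive zeros alternate in sign and decrease in absolute value. The first is at most $\pi$ in absolute value, so
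$$\Big|\int_0^\eta\sin(u\tilde t)\kappa(u)\,du\Big|\le\pi .$$
For $u\le\eta$ we also have $((1+4u^2/\eta^2)^c-1)\kappa(u)=O_c(u/\eta^2)$. Thus $|U_{\rm low}|\le C_c$ for a constant $C_c$, and we may take
$$B=1+C_c+Z\,\omega(\theta)^{-c}\prod_j|Y_j| .$$
Since $\omega(\theta)\ge\eta$,
$$\mathbb E[|Y_j|^2\mid\theta]=1+144\,\omega(\theta)^2/\eta^2\le145\,\omega(\theta)^2/\eta^2 .$$
Finally, $Z\le\int_0^1u^{c-1}du+\int_1^{\pi/h}du/u=O(b+1)$. These estimates give the bound on $\mathbb EB^2$. ∎

**Proof of Theorem 3.** In the first round, run Algorithm 1 independently for each edge $e$, with $c=1$, $s_1=w_e$ and $\eta=\varepsilon/2$. One endpoint of $e$ makes the release. This publishes a function $U_e$ and a bound $B_e$ with $\mathbb EB_e^2\le\beta^2$, where $\beta=O((b+1)/\varepsilon)$. A change in one weight affects only one release.

In the second round, node $v$ computes
$$\sum_{\{v,u,x\}\in\Delta_v}U_{ux}(\lambda-w_{vu}-w_{vx}).$$
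Put $X_{vu}=\sum_{x:\{v,u,x\}\in\Delta_v}B_{ux}$. A change in one weight alters the sum of node $v$ by at most the public number $s_v=2\max_uX_{vu}$. The node adds $\mathrm{Lap}(2s_v/\varepsilon)$ noise, and the server adds up the reports. The algorithm is weakly $\varepsilon$-LWDP and unbiased.

To bound the variance from the first round, group the terms by the function $U_e$ that they use. The groups are independent, so their total variance is at most
$$\beta^2\sum_el(e)^2=\beta^2(|\Delta|+2\#C_4').$$
Each $X_{vu}$ is a sum of at most $d_v$ independent variables. Hence
$$\mathbb E\max_uX_{vu}^2\le2\max_u(\mathbb EX_{vu})^2+2\sum_u\operatorname{Var}X_{vu}\le4d_v^2\beta^2 .$$
The second round therefore adds variance $O(\beta^2\sum_vd_v^2/\varepsilon^2)=O(\beta^2d_{\max}m/\varepsilon^2)$. ∎

## B Lower bounds

### B.1 Transcripts and harmonic offsets

We use the standard product structure of interactive transcripts [11, 9]. The transcript $\tau$ includes the randomness of the server, so it determines the output.

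**Lemma 4.** Fix a weakly $\varepsilon$-LWDP algorithm, a finite set of inputs, and a reference input $w^\circ$ with transcript law $P^\circ$. On each of these inputs $w$, the transcript has a density $\prod_vq_v(\tau,w^v)$ with respect to $P^\circ$. Each $q_v$ equals one at the reference input, and
$$|\log q_v(\tau,a)-\log q_v(\tau,a')|\le\varepsilon\sum_e\lceil|a_e-a'_e|\rceil .$$

*Proof.* Let $q_v$ be the product of the likelihood ratios, relative to $w^\circ$, of the answers of $v$. The choices of the server depend only on the earlier transcript, so they contribute no factor. The vectors $a$ and $a'$ are joined by $\sum_e\lceil|a_e-a'_e|\rceil$ single-coordinate steps of length at most one. Apply the privacy of each query along this path and add the parameters. ∎

**Proof of Lemma 2.** Put $\phi(t)=\mathbf 1\{1/2\le|t|\le L+1/2\}/t$, with $\phi(0)=0$. We first show that, for every integer $W\ge1$,
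$$\Big|\sum_{x,y,z\in[-W,W)\cap\mathbb Z}F_0(y,z)F_1(x,z)F_2(x,y)\,\phi(x+y+z)\Big|=O(W^2).\tag{3}$$
Extend each $F_i$ to be constant on the unit squares of $[-W,W)^2$ and zero outside. The product of the three $L^3$ norms is at most $4W^2$, so the integral in Theorem 1 with kernel $\phi$ is $O(W^2)$.

Each value of $x+y+z$ arises from at most $4W^2$ integer triples. The integral thus differs from the sum in (3) by at most
$$4W^2\sum_{t\in\mathbb Z}\ \sup_{0\le u\le3}|\phi(t+u)-\phi(t)| .$$
In this series, the $O(1)$ terms near the cutoffs are bounded, and the other terms are $O(t^{-2})$. This proves (3).

For any function $g$, we have $\mathbb E[\sigma g(r)]=(2S_L)^{-1}\sum_tg(t)\phi(t)$. Case (a) follows from (3) with $W=3L$, after multiplying $F_2$ by the indicator of $[0,L)^2$.

For case (b), extend the functions periodically. For fixed $t$, there are $(3+o(1))W^2$ pairs $(x,y)$ with $x,y,t-x-y\in[-W,W)$. These pairs become equidistributed modulo $M$ as $W\to\infty$. Divide (3) by $3W^2$ and take the limit. ∎

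### B.2 Bounds for bounded-degree graphs

**Proof of Theorem 4.** Constants may depend on $H$ and $D$. Assume $N\ge1$, and let $\mathcal E$ be the error of the algorithm.

*The inputs.* Greedily choose $N'=\Omega(N)$ vertex-disjoint copies of $H$. Give every other edge a fixed weight so large that any copy using it has weight at least $\lambda+1$ on all inputs below. Since $H$ is connected, only the chosen copies can be counted.

Let $L=2^b$ and $M=4L$. In each chosen copy, independently draw a harmonic offset $r=\sigma j$ of range $L$. Then draw $(x_1,\dots,x_k)\in\{0,\dots,M-1\}^k$ uniformly subject to $\sum_ax_a\equiv r\pmod M$. Give the edges the weights $2^{-b}x_a$, and add $\lambda-4$ to the first one.

The copy is below the threshold exactly when $\sum_ax_a<M$. Its weight is at least $2^{-b}$ away from $\lambda$, because $r\not\equiv0\pmod M$.

If $r$ has residue $s\in\{0,\dots,M-1\}$, the copy is counted with probability $\binom{s+k-1}{k-1}/M^{k-1}$. This is a polynomial in $s$ with nonnegative coefficients. We have $s\le M/4$ for $\sigma=1$ and $s\ge3M/4$ for $\sigma=-1$. The conditional probabilities $p_+$ and $p_-$ of being counted therefore satisfy
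$$p_--p_+\ge c_0:=\frac{(3/4)^{k-1}-(1/4)^{k-1}}{(k-1)!}>0.\tag{4}$$

*One copy.* Apply Lemma 4, with the reference input in which all $x_a$ are zero. Fix a transcript. For the $i$-th chosen copy, with node set $V_i$, define
$$A_i=\mathbb E\prod_{v\in V_i}q_v,\qquad B_i=\mathbb E\Big[\sigma\prod_{v\in V_i}q_v\Big],$$
where the expectations are over the input of that copy. Each $q_v$ lies in $[e^{-4k\varepsilon},e^{4k\varepsilon}]$. Thus $A_i=\Theta(1)$ and $|q_v-1|=O(\varepsilon)$. Expand
$$B_i=\sum_{S\subseteq V_i}\mathbb E\Big[\sigma\prod_{v\in S}(q_v-1)\Big].$$

If $S$ is not a vertex cover, the product does not depend on some $x_a$. The other $k-1$ variables are uniform and independent of $\sigma$, so the term is zero.

If $S$ is a vertex cover, we claim that the term is $O(\varepsilon^{|S|}/S_L)$. For a triangle, this is Lemma 2(b). Any other connected pattern that is not a star has two disjoint edges, say with variables $x_1$ and $x_2$. Condition on the remaining variables, and let $t$ be their sum. No node sees both edges, so the product has the form $g(x_1)g'(x_2)$ with $\|g\|_\infty\|g'\|_\infty=O(\varepsilon^{|S|})$. After normalizing, apply Lemma 2(b) with $F_2(x,y)=g(x+y)$, $F_0(y,z)=g'(z-t)$ and $F_1=1$. This proves the claim.

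Every vertex cover has at least $c$ nodes. Hence $\mu_i=B_i/A_i$ satisfies
$$|\mu_i|\le\min\{1,\delta\},\qquad \delta=C_1\varepsilon^c/(b+1),\tag{5}$$
for a constant $C_1$.

*A first bound.* By Lemma 4, the chosen copies remain independent given the transcript. The posterior of each has density $\Theta(1)$ relative to its prior. By (4), the prior probability of being counted lies in $[c_0/2,1-c_0/2]$. The posterior variance of the count is therefore $\Omega(N')$, which gives
$$\mathcal E=\Omega(N').\tag{6}$$

*Biasing the signs.* Let $P_\nu$ be the transcript law when the signs are independent with mean $\nu$. Its density relative to $P^\circ$ is $\prod_i(A_i+\nu B_i)$, so
$$\frac{dP_\nu}{dP_0}=\prod_i(1+\nu\mu_i).$$
Biasing only the $i$-th sign gives the probability density $1+\nu\mu_i$ relative to $P_0$. Hence $\mathbb E_{P_0}\mu_i=0$.

Take $\nu=\min\{1/2,1/(2\delta\sqrt{N'})\}$. Using (5) and $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, we obtain
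$$\mathrm{KL}(P_0\|P_\nu)\le N'\nu^2\delta^2\le1/4 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

By (4), the expected counts under the two priors differ by some $g\ge c_0\nu N'/2$. Under one of the priors, the output is therefore at distance at least $g/2$ from the expected count with probability at least $1/4$. The count has variance at most $N'/4$ under either prior, so
$$g^2/16\le2\mathcal E+N'/2 .$$
Together with (6), this yields $\mathcal E=\Omega(g^2)=\Omega(\min\{N^2,N/\delta^2\})$. ∎

### B.3 Bounds for general graphs

Use the notation of Lemma 3. For each level $i$, define
$$T_i(x,y)=\mathbb E_r\big[\sigma F(x,z_i(x,y,r))\,F'(y,z_i(x,y,r))\big]\in[-1,1].$$
Put $s=1/R$, $p=1+s$ and $\Lambda=(2C_0+14)s^3$. We write $x$ and $y$ with $J$ digits in base $Q$, starting from the most significant digit.

The following product inequality is proved by induction on $L^p$ norms, in the manner of tensorization proofs of hypercontractivity.

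**Lemma 5.** Let $0\le i\le J$, and fix the first $i$ digits of $x$ and of $y$. With expectations and norms taken over the remaining digits, all nonnegative functions $a,a'$ satisfy
$$\mathbb E\Big[a(x)a'(y)\prod_{l>i}(1+s^2T_l(x,y))\Big]\le e^{(J-i)\Lambda}\|a\|_p\|a'\|_p .$$

*Proof.* We begin with two elementary facts.

First, let $X$ take values in $[1-s,1+s]$. The second derivative of $u^p$ is at most $3s$ on this interval, so $\mathbb EX^p\le(\mathbb EX)^p+3s^3/2$. Since $(\mathbb EX)^p\ge1/4$,
$$\|X\|_p\le(1+6s^3)\,\mathbb EX.\tag{7}$$

Second, let $A\ge0$ have mean one, and put $d=\mathbb E|A-1|$. Jensen's and Pinsker's inequalities give
$$\log\|A\|_p\ge\frac sp\,\mathbb E[A\log A]\ge\frac{sd^2}{3}.\tag{8}$$

The lemma is trivial for $i=J$. Assume it for $i$, and fix the first $i-1$ digits. Let $\alpha$ and $\beta$ be the $i$-th digits of $x$ and $y$. Define
$$A(\alpha)=\mathbb E[a^p\mid\alpha]^{1/p},\qquad \bar F(\alpha,z)=\frac{\mathbb E[a(x)^pF(x,z)\mid\alpha]}{A(\alpha)^p},$$
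where $z$ is a fixed integer and $\bar F=0$ if $A(\alpha)=0$. Define $A'(\beta)$ and $\bar F'(\beta,z)$ in the same way from $a'$ and $F'$. Then $\|A\|_p=\|a\|_p$ and $\|A'\|_p=\|a'\|_p$. The claim is trivial if $a$ or $a'$ vanishes identically, so by scaling we may assume $\mathbb EA=\mathbb EA'=1$.

For an independent uniform sign $\xi$ and $z=z_i(x,y,r)$,
$$1+s^2T_i(x,y)=\mathbb E_{r,\xi}\big[(1+s\xi F(x,z))(1+s\xi\sigma F'(y,z))\big].$$
By (1), the value of $z$ is fixed once $\alpha,\beta,r$ are fixed. Condition on these three variables and on $\xi$. The induction hypothesis then applies to the nonnegative functions $a(x)(1+s\xi F(x,z))$ and $a'(y)(1+s\xi\sigma F'(y,z))$.

Apply (7) under the probability weights proportional to $a^p$. It bounds the conditional $L^p$ norm of the first function by $(1+6s^3)A(\alpha)(1+s\xi\bar F(\alpha,z))$. The second function is handled in the same way. After averaging over $\xi$ and $r$, the expectation to be bounded is at most
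$$e^{(J-i)\Lambda+12s^3}\,\mathbb E_{\alpha,\beta}\big[A(\alpha)A'(\beta)(1+s^2t(\alpha,\beta))\big],\tag{9}$$
where $t(\alpha,\beta)=\mathbb E_r[\sigma\bar F(\alpha,z)\bar F'(\beta,z)]\in[-1,1]$.

With the earlier digits fixed, $z$ is a function of $r-\alpha-\beta$. Lemma 2(a) therefore gives $|\mathbb Et|\le C_0/S_Q\le2C_0s$. Put $d=\mathbb E|A-1|$ and $d'=\mathbb E|A'-1|$. Since $\mathbb E|AA'-1|\le d+d'$, the expectation in (9) is at most $\exp(s^2(2C_0s+d+d'))$.

By (8), the logarithm of the ratio of (9) to $e^{(J-i)\Lambda}\|a\|_p\|a'\|_p$ is at most
$$(12+2C_0)s^3+\Big(s^2d-\frac{sd^2}3\Big)+\Big(s^2d'-\frac{sd'^2}3\Big).$$
Each of the last two terms is at most $3s^3/4$. The total is at most $\Lambda$, which completes the induction. ∎

**Proof of Lemma 3.** Use Lemma 5 with $i=0$ and $a=a'=1$. Jensen's inequality under the density $\psi$ gives
$$\mathbb E\Big[\psi\sum_l\log(1+s^2T_l)\Big]\le\log\mathbb E\Big[\psi\prod_l(1+s^2T_l)\Big]\le K+J\Lambda .$$
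Since $\log(1+s^2T_l)\ge s^2T_l-s^4$ and $J=K/s^3$,
$$\mathbb E\Big[\psi\cdot\frac1J\sum_lT_l\Big]\le s^2+s+(2C_0+14)s\le\frac{2C_0+16}{R}.$$
The left side is the expectation in Lemma 3. Replacing $F$ by $-F$ bounds it from below. ∎

**Proof of Theorem 5.** Assume $|\Delta|\ge1$. Put
$$K=\lceil24\varepsilon d_{\max}\rceil,\qquad R=\lceil2e^{6\varepsilon}(2C_0+16)m\rceil .$$
Choose $C_\varepsilon$ so that $C_\varepsilon d_{\max}m^4\ge KR^4=RJ$ for all graphs. Then $Q^{-J}\in\Gamma_b$.

*The inputs.* A random partition shows that there are parts $V_0,V_1,V_2$ such that at least $2|\Delta|/9$ triangles meet all three. Give the edges inside the parts a fixed weight so large that no triangle using them is counted.

Each node $u\in V_1\cup V_2$ receives an independent uniform number $x_u\in\{0,\dots,Q^J-1\}$. Its edges to $V_0$ have weight $x_u/Q^J$. Each edge $e=uv$ with $u\in V_1$ and $v\in V_2$ has weight
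$$\lambda+z_{i_e}(x_u,x_v,\sigma_ej_e)/Q^J .$$
The levels $i_e$ and magnitudes $j_e$ are drawn independently as in (1), and the signs $\sigma_e$ are parameters.

If all signs are positive, the count is zero. If all signs are negative, it is at least $2|\Delta|/9$.

*Changing one sign.* Consider two sign vectors that differ only at $e=uv$. Condition on all random choices in the input except $x=x_u$, $y=x_v$, $i_e$ and $j_e$. Write the weight of $e$ as $\lambda+z/Q^J$, and regard the input as a function of $(x,y,z)$ for $|z|\le3Q^J$. Let $P(\tau\mid x,y,z)$ be the transcript density from Lemma 4.

The vector of $u$ depends only on $(x,z)$, and that of $v$ only on $(y,z)$. No other node sees $z$. Hence
$$P(\tau\mid x,y,z)=P(\tau\mid x,y,0)\,F_\tau(x,z)\,F'_\tau(y,z),\qquad 0\le F_\tau,F'_\tau\le e^{3\varepsilon}.$$

Put $\bar P(\tau)=\mathbb E_{x,y}P(\tau\mid x,y,0)$ and $\psi_\tau(x,y)=P(\tau\mid x,y,0)/\bar P(\tau)$. A change of $(x,y)$ alters at most $2d_{\max}$ weights. Each changes by at most $6$ and is seen by two nodes. Lemma 4 thus gives $\psi_\tau\le e^K$. We also have $\mathbb E\psi_\tau=1$ and $\int\bar P\,dP^\circ=1$.

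By Lemma 3, the total variation distance between the two conditional transcript laws is
$$\int\bar P(\tau)\,\Big|\mathbb E\big[\sigma\,\psi_\tau(x,y)F_\tau(x,z)F'_\tau(y,z)\big]\Big|\,dP^\circ(\tau)\le\frac{e^{6\varepsilon}(2C_0+16)}{R}\le\frac1{2m}.$$
By convexity, the same bound holds without the conditioning.

*Changing all signs.* At most $m$ single changes lead from the all-positive signs to the all-negative signs. The two transcript laws are therefore at total variation distance at most $1/2$.

Consider the test that reports negative signs when the output is at least $|\Delta|/9$. It fails with probability at least $1/4$ under one of the two input distributions. Whenever it fails, the output is at least $|\Delta|/9$ away from the count. Some input in the support of that distribution has the claimed property. ∎
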